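# Is there a fair world? The complexity of explaining data by label and selection bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fairness interventions are often justified by assuming that the data are a distorted image of a fair world. Favier, Calders, Pinxteren and Meyer showed how to check this assumption when the label is binary and one kind of bias acts. We determine how far such checks can go. If individuals are dropped or mislabeled with probability at most $\varepsilon$, one linear program finds a fair world that reproduces the data up to $O(\varepsilon^2)$, for any number of labels and groups. This is optimal: reaching $c\varepsilon^2$ is NP-hard, and the exact question is complete for the existential theory of the reals, however small $\varepsilon$ is. With many groups, hardness begins as soon as the two biases are combined or a third label is allowed. With many labels, two groups suffice. We also construct label-biased data that determine their fair world uniquely, yet on which no efficient mitigation technique improves by more than a constant factor on the guarantee obtained by ignoring the bias, unless NP = RP.

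## 1 Introduction

Consider triage records collected from many communities. Some patients never reach a hospital, and others are recorded as less urgent than they are. Both effects may depend on the community, and distortions of this sort are known to affect deployed models [15]. An analyst who wants to correct them might assume that the underlying world is fair and that the disparities come from the recording process. Before relying on this assumption, she should ask whether any fair world could have produced her records.

Favier et al. [8] made this question precise. They consider two worldviews, statistical parity and "We're All Equal" (WAE), and two processes, label bias and selection bias. For each pair they describe the distributions that can be observed. They point out that many of their results need a binary label, and they single out conditions of this kind as a priority for the field. Their analysis also treats one bias at a time.

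We remove both restrictions. Our contributions are the following.

1. **An efficient test for every combination.** For bias of strength $\varepsilon$, a linear program finds a fair world and a bias that match the data up to $O(\varepsilon^2)$ in total variation. The constant is absolute (Theorem 6.1).
2. **A matching lower bound.** It is NP-hard to distinguish data explained exactly by bias of strength $\varepsilon$ from data that are $c\varepsilon^2$-far from every biased fair world. Exact consistency is $\exists\mathbb R$-complete, that is, as hard as solving arbitrary real polynomial systems (Theorem 6.7).
3. **A barrier to mitigation.** Even when the data determine the fair world, efficient methods cannot bring the excess error in that world below $c\varepsilon$, unless NP = RP. Ignoring the bias already achieves $2\varepsilon$ (Theorem 6.8).

The table gives the complexity of exact consistency. The $\varepsilon^2$ threshold holds in each of its four hard cases.

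| Bias | Labels | Groups | Statistical parity | WAE |
|---|---|---|---|---|
| any | fixed | fixed | P | P |
| selection | any | any | P | P |
| label | 2 | any | P | P |
| both together | 2 | any | P | $\exists\mathbb R$-complete |
| label | 3 | any | P | $\exists\mathbb R$-complete |
| label | any | 2 | $\exists\mathbb R$-complete | $\exists\mathbb R$-complete |

## 2 Related Work

### 2.1 Recovering from biased data

The use of worldviews goes back to Friedler et al. [10]. Wick et al. [23] observed that fairness interventions can improve accuracy on unbiased data. Blum and Stangl [4] and Sharma and Deshpande [18] prove recovery theorems for binary labels and two groups. Recent work studies identification of fair decision rules and of fairness–accuracy frontiers [12, 24]. Our question, taken from [8], comes before recovery: do the assumptions fit the data at all?

### 2.2 Label noise with many classes

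A known noise matrix can be undone by inverting it. An unknown one can be identified from anchor points, where the true label is certain [16], or from sufficiently scattered class probabilities [11]. We make no such assumption. In our two-group instances every label has an anchor of purity $1-O(\varepsilon)$, so approximate anchors do not make the exact problem easier.

### 2.3 Nonnegative factorization

Explaining data by label bias is a constrained nonnegative matrix factorization. Vavasis [22] proved that factorization is NP-hard, and Shitov [19] proved that it is $\exists\mathbb R$-complete and universal; see also [5, 7]. Arora et al. [2] give algorithms for fixed rank and for separable matrices.

Shitov's theorem is the closest precedent for our exact result. It does not address factors close to the identity, inner dimension two or three, or an error gap independent of the input size. We also borrow two general ideas: doing arithmetic with projective invariants, as in Mnëv's theorem [14], and extracting products from a curved constraint in a small range, as in Miltzow and Schmiermann [13].

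## 3 Notation

- $X$ is a feature with finitely many values, $A$ is one of $m$ groups, and $Y$ is one of $k$ labels.
- $P$ is a fair distribution. $P_D$ is the observed one, given as a table of rational numbers.
- A *cell* is a pair $(x,a)$ with $P_D(x,a)>0$. We then say that group $a$ *sees* $x$ and *shows* $P_D(\cdot\mid x,a)$ there.

Expressions such as $P(\cdot,x,a)$ are column vectors indexed by labels. We write $\mathbf e_y$ for a unit vector, $\mathbf 1$ for the all-ones vector, $\circ$ for the entrywise product, and $\|\cdot\|$ for the sum of the absolute values of all entries. A matrix is *stochastic* if it is nonnegative with column sums one.

The positive constants $c,C$, and those in $O(\cdot)$, are absolute and may change between occurrences. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to the real solvability of polynomial equations and inequalities.

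## 4 Fair World Framework

Let $Z$ be a given function of $X$. A distribution is *fair* if $Y\perp A\mid Z$. Equivalently, there are label distributions $q_z$ with
$$P(\cdot,z,a)=P(z,a)\,q_z .$$
Statistical parity is the case of constant $Z$, and WAE is the case $Z=X$. Our algorithms allow every $Z$ unless stated otherwise.

## 5 Bias

As in [8], bias depends only on the group and the fair label. An individual of group $a$ with label $y$ is dropped with probability $h_a(y)<1$. If kept, the individual is recorded with label $y'$ with probability $T_a(y',y)$. The resulting distribution is
$$P^M(\cdot,x,a)\propto M_aP(\cdot,x,a),\qquad M_a=T_a\operatorname{diag}(\mathbf 1-h_a).$$

*Label bias* means $h_a=0$, *selection bias* means $T_a=I$, and *mixed bias* allows both effects. The *strength* is the largest of the numbers $h_a(y)$ and $1-T_a(y,y)$. A bias is *mild* if all $T_a(y,y)>1/2$. In that case every $M_a$ is invertible, by diagonal dominance.

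An *explanation* of $P_D$ is a fair $P$ together with a bias of the allowed kind. Its *error* is $\frac12\|P_D-P^M\|$, and it is *exact* if the error is zero. The *consistency problem* asks whether a mild exact explanation exists.

Let $f_{x,a}=P(\cdot\mid x,a)$, chosen arbitrarily when undefined. Under WAE we take it independent of $a$ and write $f_x$. The *residual* of a cell is
$$\Big\|P_D(\cdot\mid x,a)-\frac{M_af_{x,a}}{\|M_af_{x,a}\|}\Big\|.$$

**Lemma 5.1.** *In an explanation with error $\Delta$, the $P_D$-average of the residuals is at most $4\Delta$.*

*Proof.* The mass of a cell times its residual is at most
$$\|P_D(\cdot,x,a)-P^M(\cdot,x,a)\|+|P_D(x,a)-P^M(x,a)|.$$
Each term sums to at most $2\Delta$. ∎

## 6 Worldview and Bias Combinations

### 6.1 A test for all combinations

The set of inverses of stochastic matrices is not convex. We replace it by a polyhedron that loses only a second-order term. The approximate inverse $2I-T$ used below is Tukey's "twicing" [20].

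**Theorem 6.1.** *Let $\varepsilon\le1/2$, and suppose that $P_D$ has an explanation of strength at most $\varepsilon$ and error $\Delta$. Given $P_D$ and $\varepsilon$, one can compute in polynomial time an explanation of the same kind, with strength at most $\varepsilon$ and error $O(\varepsilon^2+\Delta)$. For label bias the error is at most $2\varepsilon^2+3\Delta$.*

*Proof.* Let $\mathcal S$ consist of the matrices with column sums one, nonpositive off-diagonal entries, and diagonal entries at most $1+\varepsilon$. Any $S\in\mathcal S$ equals $(1+\varepsilon)I-B$, where $B\ge0$ has column sums $\varepsilon$. Hence
$$S^{-1}=\sum_{j\ge0}B^j/(1+\varepsilon)^{j+1}$$
is stochastic, with diagonal at least $1-\varepsilon$.

Take as variables matrices $S_a\in\mathcal S$, vectors $h_a\in[0,\varepsilon]^k$, label distributions $q_z$, and a nonnegative table $G$. Fix $h_a=0$ or $S_a=I$ if only one kind of bias is allowed. Define
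$$\Phi=\tfrac12\|SP_D-G\|+\tfrac12\sum_{z,a}\|G(\cdot,z,a)-P_D(z,a)\Lambda(q_z,h_a)\|,\qquad
\Lambda(q,h)=\frac{q\circ(\mathbf 1-h)}{1-q\cdot h},$$
where $S$ acts by $S_a$ on group $a$.

*Every feasible point gives an explanation with error at most $\Phi$.* For each $(y,z,a)$, rescale the entries of $G$ so that the second sum vanishes, inserting mass arbitrarily if they are all zero. The result $G'$ is a distribution, and $\|G-G'\|$ equals that sum. The distribution $P\propto\operatorname{diag}(\mathbf 1-h_a)^{-1}G'$ is fair. With $T_a=S_a^{-1}$, its error is
$$\tfrac12\|S^{-1}(SP_D-G')\|\le\Phi .$$

*Some feasible point has $\Phi\le2\varepsilon^2+3\Delta$.* Take $q,h,T$ from the assumed explanation. Let $G$ be its distribution after dropping and before relabeling, and put $S_a=2I-T_a\in\mathcal S$. The second term of $\Phi$ is at most $\Delta$. Moreover,
$$SP_D-G=S(P_D-TG)-(I-T)^2G .$$
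The operators $S$ and $I-T$ multiply norms by at most $1+2\varepsilon$ and $2\varepsilon$. So the first term is at most $2\Delta+2\varepsilon^2$.

For label bias $\Lambda(q,0)=q$, so minimizing $\Phi$ is a linear program and we are done.

Otherwise, let $q^0=P_D(\cdot\mid z,a)$, and define $\Phi'$ by replacing $\Lambda$ with the linear expression
$$\Lambda'=q-q^0\circ\big(h-(q^0\cdot h)\mathbf 1\big).$$
Since $\Lambda=q-q\circ(h-(q\cdot h)\mathbf 1)/(1-q\cdot h)$, we have $\|\Lambda-\Lambda'\|=O(\varepsilon^2+\varepsilon\|q-q^0\|)$. Both $\Lambda$ and $\Lambda'$ are within $O(\varepsilon)$ of $q$, and $\|SP_D-P_D\|\le2\varepsilon$. By the triangle inequality, the $P_D$-average of $\|q-q^0\|$ is $O(\varepsilon+\min(\Phi,\Phi'))$. Therefore
$$|\Phi-\Phi'|=O\big(\varepsilon^2+\varepsilon\min(\Phi,\Phi')\big).$$
A minimizer of $\Phi'$, found by linear programming, thus has $\Phi=O(\varepsilon^2+\Delta)$. ∎

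### 6.2 Combinations that can be decided exactly

**Theorem 6.2.** *Consistency is decidable in polynomial time in each of these cases:*

1. *selection bias;*
2. *label bias with $k=2$;*
3. *any kind of bias, with $k$ and $m$ fixed;*
4. *any kind of bias under statistical parity, with $k$ fixed.*

*Proof.* (1) We need positive $w$ and $v$, and nonnegative $q$, such that $w(y,a)P_D(y,z,a)=q_z(y)v(z,a)$ whenever $P_D(z,a)>0$. The groups present at a given $z$ must show the same set of labels. If they do, taking logarithms gives a linear system with integer coefficients.

Write the input rationals as products of powers of pairwise coprime integers, which takes polynomial time [3]. The logarithms of these integers are linearly independent over $\mathbb Q$. The system is therefore solvable exactly when it is solvable for each vector of exponents separately.

(2) The inverses of mild stochastic matrices are exactly
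$$S=\begin{pmatrix}1+\alpha&-\beta\\-\alpha&1+\beta\end{pmatrix},\qquad \alpha,\beta\ge0,\quad|\alpha-\beta|<1 .$$
The table $P=SP_D$ has the same $(X,A)$-marginal as $P_D$. Its nonnegativity and fairness are thus linear conditions.

(3) Use the matrices $M_a$ and their inverses as unknowns. With a fixed number of real variables, decision and quantifier elimination take polynomial time [17].

(4) For each group, eliminate $M_a$ and its inverse to describe its possible fair base rates. Then test whether these subsets of $\mathbb R^k$ intersect. Both steps use a fixed number of variables. ∎

**Example 6.1.** For binary labels, Favier et al. show that a linear relation between the two groups' scores suffices for WAE with label bias. This fails for three labels. Consider the following label counts.

| | $x_1$ | $x_2$ | $x_3$ | $x_4$ |
|---|---|---|---|---|
| $a_0$ | (**10**, 0, 0) | (0, 9, **1**) | (0, 0, 10) | (10, **9**, 0) |
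| $a_1$ | (9, 0, 1) | (0, 10, 0) | (0, 0, **10**) | (9, 10, 0) |

In both rows, the first three vectors are independent, and the fourth is the first plus the second minus a tenth of the third. So one linear map carries the first row to the second. However, each bold entry must be produced by some fair label, and a fair label producing two of them would make a zero entry positive. Four fair labels would be needed.

### 6.3 Systems of inequalities

All our lower bounds encode the same problem. A *system* has variables $t_1,\dots,t_n\in[0,1]$. A *literal* is $t_i$ or $1-t_i$. Each constraint involves literals of distinct variables and has one of the forms
$$\kappa_1\ell_1+\kappa_2\ell_2+\kappa_3\ell_3\le\kappa_0
\qquad\text{or}\qquad \ell_1\ell_2+\ell_3\le1,\tag{1}$$
with $\kappa_1,\kappa_2,\kappa_3\in\{0,\frac12,1\}$ and $\kappa_0\in\{0,1,2\}$. Terms with coefficient zero are omitted.

We require each variable to occur in at most eight constraints, at least one of them linear. No variable may be both the first factor of a product and the second factor of a product. The *violation* $\operatorname{viol}(t)$ is the sum of the amounts by which the constraints fail.

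**Lemma 6.3.**

1. *Integer polynomial equations on $[0,1]^r$ can be converted into a system whose solutions project bijectively onto theirs. For bounded degree this takes polynomial time.*
2. *A 3-CNF formula can be converted in polynomial time into a system whose solutions project bijectively onto its satisfying assignments. If each variable occurs in at most five clauses, the system has linear size, and every $t$ rounds to an assignment falsifying $O(\operatorname{viol}(t))$ clauses.*

*Proof.* Linear constraints express the constants $0$ and $1$, equality, and the average of two variables. The constraints
$$tt'\le u,\qquad(1-t)t'\le u',\qquad u+u'\le t'$$
can be written as in (1). They force $u=tt'$ and determine $u'$.

Write each polynomial equation with nonnegative coefficients on both sides, and divide by a large power of two. Both sides can then be computed by products and averages. Finally, give each occurrence of a variable its own copy, join the copies by a chain of equalities, and add the constraints $t\le1$. This proves (1).

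For (2), impose $t\cdot t=t$ on each Boolean variable. Require the negated literals of each clause to sum to at most $2$. If rounding falsifies a clause, the boundedly many constraints belonging to it and its variables have total violation at least $c$. ∎

An *encoding* is a polynomial-time map that takes a system and a rational $\delta\in(0,c]$ to a table $P_D$, with two properties.

- **(E1)** Every solution $t$ gives an exact explanation of strength $O(\delta)$.
- **(E2)** If some explanation, of any strength, has error $\Delta$, then some $t$ has $\operatorname{viol}(t)=O(n\Delta/\delta^2)$.

The encoding is *rigid* if two further properties hold.

- **(E3)** The explanations in (E1) are the only mild exact ones.
- **(E4)** Each variable $t_i$ has a *probe*: a cell of mass at least $c/n$ and two labels whose fair probabilities there differ by $\theta\delta(2t_i-1)$. Here $\theta>0$ is a fixed rational. Both labels are more likely than all others by at least $c$.

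The next two constructions use boundedly many cells, each of mass $\Theta(1/n)$, per variable and constraint. When considering one constraint, we write $\xi$ for the total residual of the cells used for it and its variables. By Lemma 5.1, these numbers sum to $O(n\Delta)$. To prove (E2), it suffices to show that the constraint fails by $O(\xi/\delta^2)$. Since violations are bounded, we may assume $\xi\le c\delta^2$.

### 6.4 WAE and Mixed Bias: two labels

We describe a binary label distribution by its *score* $p$, the probability of the favorable label, or by its *odds* $p/(1-p)$. Label bias is affine in scores, and selection bias is linear in odds. Together they give fractional linear maps, which preserve cross-ratios.

**Theorem 6.4.** *WAE with mixed bias and $k=2$ has an encoding.*

*Proof.* **The table.** Each feature value has a fixed *base score*. For each solution $t$, it also has an intended fair score within $O(\delta)$ of the base. A reference group sees the *constant* features, whose intended scores do not depend on $t$, and shows those scores.

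Every other group sees four features $x_0,\dots,x_3$, with base scores $b_0,\dots,b_3$. It shows the scores $(1-2C_0\delta)b_i+C_0\delta$, where $C_0$ is a large constant. In every use, $b_1,b_2,b_3$ are at mutual distance at least $c$, and $|b_0-b_3|\ge c$. All cells have equal mass. Such a group represents the equation
$$(p_0-p_1)(p_2-p_3)=\chi\,(p_2-p_1)(p_0-p_3),\tag{2}$$
where $\chi$ is chosen so that (2) holds for $p=b$.

Suppose the intended scores satisfy (2). The fractional linear map sending $p_i$ to $b_i$ for $i=1,2,3$ also sends $p_0$ to $b_0$, and it has a matrix $I+O(\delta)$. Composing it with $b\mapsto(1-2C_0\delta)b+C_0\delta$ makes all entries positive. After scaling, this is a bias $M_a$ of strength $O(\delta)$. Leave the reference group unbiased and take $P\propto M_a^{-1}P_D$. This is an exact explanation.

Conversely, take any explanation. For every feature $x$, let $p_x\in[0,1]$ be the score obtained by applying the reference group's bias to $f_x$. For constant features, $p_x$ is within $O(\xi)$ of the intended score.

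For a fractional linear map $\varphi$ with denominator $D$, we have $\varphi(f)-\varphi(f')=\det(\varphi)(f-f')/(D(f)D(f'))$. Thus the biased scores $\varphi_i$ in any other group satisfy
$$(p_0-p_1)(p_2-p_3)(\varphi_2-\varphi_1)(\varphi_0-\varphi_3)
=(\varphi_0-\varphi_1)(\varphi_2-\varphi_3)(p_2-p_1)(p_0-p_3),$$
even if a bias is singular. The $\varphi_i$ are within $O(\xi)$ of the scores shown. Hence (2) holds up to $O(\xi)$.

**Arithmetic.** A *register* holding a number $w=O(1)$ is a pair of features with intended odds $1+\delta w$ and $3+\delta w$, and base odds $1$ and $3$. In an arbitrary explanation, we read its value from the odds of $p_x$ at the first feature. We use (2) in four ways, with fresh constant features each time.

*(a) Bounded odds.* Let $x_0$ be a register feature. Take constants $p_2=0.8$ and $p_3=0$, and a new $x_1$ with base score $b_0/(1.8-b_0)$. Equation (2) becomes $p_0=p_1(1.8-p_0)$. Since $p_1\le1$, it forces $p_0\le0.9+O(\xi)$. We attach such a group to every register feature, so all their odds are bounded.

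*(b) Linear relations.* Take the constant $p_3=1$. Let $x_1$ be the first feature of a register $w$ and $x_2$ the second feature of a register $w'$, with odds $u_1,u_2$. Let $x_0$ be new, with base odds $1+2\chi$. Dividing (2) by $(1-p_1)(1-p_2)$ gives
$$p_0=(1-p_0)\big((1-\chi)u_1+\chi u_2\big)+O(\xi).\tag{3}$$
For $\chi\in[0,1]$, two such groups sharing $x_0$ force the two weighted averages to agree up to $O(\xi)$.

With $\chi=1/2$, the pairs $(w,0)$ and $(0,w)$ make the two features of a register agree. We impose this on every register. With $\chi=\lambda/(1+\lambda)$, the pairs $(w,0)$ and $(w',w'')$ impose
$$w=w'+\lambda w''+O(\xi/\delta)$$
for any rational $\lambda\in[0,1]$. Exchanging $w$ and $w'$ gives negative coefficients.

*(c) Inequalities.* Use (3) with $\chi=-1/2$ and the pair $(w,0)$. The weighted average is $3\delta w/2+O(\xi)$. Since $p_0\in[0,1]$, this forces $w\ge-O(\xi/\delta)$. It can be satisfied exactly when $w\ge0$.

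*(d) Squares.* Suppose that $w$ has been confined to $[-1,1]$, up to $O(\xi/\delta)$. Take the constant $p_3=0$, register features with odds $1+\delta w$ and $3-\delta w$, and a new $x_0$ with base odds $3/2$. Equation (2) makes the odds of $x_0$ their harmonic mean,
$$\tfrac32+\delta w-\tfrac12\delta^2w^2+O(\xi).$$
Let $w'$ be a new register, and form $\tilde w=w-\delta w'/2$ by (b). Use the same $x_0$ in (3), with $\chi=1/4$ and the pair $(\tilde w,\tilde w)$. Its odds are then also $\frac32+\delta\tilde w+O(\xi)$. Thus $w'=w^2+O(\xi/\delta^2)$.

Give each variable a register, confined to $[0,1]$ by (c). Express each constraint by (b)–(d), using
$$\ell_1\ell_2=\Big(\frac{\ell_1+\ell_2}2\Big)^2-\Big(\frac{\ell_1-\ell_2}2\Big)^2 .$$
A solution satisfies all the equations (2), which proves (E1). In any explanation, the variables' values, truncated to $[0,1]$, violate each constraint by $O(\xi/\delta^2)$. This proves (E2). ∎

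### 6.5 WAE and Label Bias: three labels

Without selection bias, the equations imposed by a group are linear. Products now come from requiring that a probability of mislabeling be nonnegative.

**Theorem 6.5.** *WAE with label bias and $k=3$ has a rigid encoding.*

*Proof.* Let $B$ have columns $b_i=\frac12\mathbf e_i+\frac16\mathbf 1$. A register now holds a vector $w\in\mathbb R^3$ with coordinate sum zero and $\|w\|=O(1)$. It consists of three features, with intended fair distributions $b_i+\delta w$. In an arbitrary explanation, we read its value from the first feature. There are three kinds of groups.

**Constants.** A reference group shows the intended distributions on the features of constant registers. It also shows $\mathbf e_1,\mathbf e_2,\mathbf e_3$ on three extra cells of mass $1/6$ each. All other cells share the remaining mass equally.

The extra cells force each row of the reference matrix to contain an entry $1-O(\Delta)$. After renaming the fair labels, this matrix is $I+O(\Delta)$. Add $\Delta$ to every $\xi$, which keeps their sum $O(n\Delta)$. Constant features then have their intended fair distributions up to $O(\xi)$.

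**Linear relations.** Let $R=(1-3C_0\delta)I+C_0\delta\mathbf 1\mathbf 1^{\mathsf T}$. Given registers $w_1,w_2,w_3$ and a probability vector $\lambda$, introduce a group that sees the $i$-th feature of $w_i$ and shows $Rb_i$ there, for each $i$. It also sees a feature $x$ and shows $RB\lambda$ there.

For intended values, put $W=[w_1\ w_2\ w_3]$. The group is explained by
$$f_x=(B+\delta W)\lambda,\qquad T=R(I+\delta WB^{-1})^{-1}.$$
For large $C_0$, this matrix is stochastic and has strength $O(\delta)$.

In any explanation, let $F$ contain the fair distributions of the three register features. Then $TF=RB+O(\xi)$. Since $|\det F|\le1$, we get $|\det T|\ge c$, so $T^{-1}$ is bounded. It follows that $f_x=F\lambda+O(\xi)$.

Two such groups sharing $x$ therefore impose $\sum\lambda_iw_i=\sum\lambda_iw_i'$ up to $O(\xi/\delta)$. With uniform $\lambda$, the triples $(w,0,0)$, $(0,w,0)$ and $(0,0,w)$ make the features of each register agree. As in Theorem 6.4, we can then form linear combinations of boundedly many registers, with rational coefficients in $[-1,1]$.

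**Nonnegative inverses.** Given registers forming the columns of a matrix $N$, compute registers $w_i=Nb_i$. Introduce a group that sees only the $i$-th feature of each $w_i$ and shows $b_i$ there. Its matrix must satisfy
$$T(I+\delta N)=I+O(\xi).\tag{4}$$
For intended values, the group has an exact explanation precisely when $(I+\delta N)^{-1}\ge0$. Its strength is then $O(\delta)$.

Write $d_{ij}=\mathbf e_i-\mathbf e_j$. For $N=[w\ 0\ 0]$, the inverse is nonnegative exactly when $w(2),w(3)\le0$. In any explanation, (4) gives
$$(1+\delta w(1))T\mathbf e_1+\delta w(2)\mathbf e_2+\delta w(3)\mathbf e_3=\mathbf e_1+O(\xi).$$
The first coordinate shows that $1+\delta w(1)>0$, so $w(2),w(3)\le O(\xi/\delta)$. Replacing $w$ by $w+Cd_{12}$ makes the condition on $w(2)$ automatic for intended values. By symmetry, we can impose an inequality on any single coordinate of any register.

**Encoding the system.** Represent a variable $t$ by registers $td_{12}$, $td_{23}$ and $td_{13}$. To force this form, require their third, first and second coordinates, respectively, to vanish, and require the last register to be the sum of the other two. Coordinate inequalities now express $0\le t\le1$ and all linear constraints.

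For a product constraint, put $\alpha=1-\ell_1$, $\beta=\ell_2$ and $\gamma=\ell_2+\ell_3-1$. The constraint says $\alpha\beta\ge\gamma$. Use (4) with
$$N=\Big[\ \alpha d_{12}-\tfrac{\delta\gamma}{1+\delta}d_{13}\qquad \beta d_{23}+(1-\beta)d_{21}\qquad 0\ \Big],$$
so that
$$S=I+\delta N=\begin{pmatrix}
1+\delta\alpha-\frac{\delta^2\gamma}{1+\delta}&-\delta(1-\beta)&0\\
-\delta\alpha&1+\delta&0\\
\frac{\delta^2\gamma}{1+\delta}&-\delta\beta&1
\end{pmatrix}.$$
Its determinant is $1+O(\delta)$. Only two entries of its inverse can be negative:
$$(S^{-1})_{31}=\frac{\delta^2(\alpha\beta-\gamma)}{\det S},\qquad
(S^{-1})_{32}=\frac{\delta\beta S_{11}-\delta^3(1-\beta)\gamma/(1+\delta)}{\det S}.$$
If $\gamma\le\alpha\beta$, then $\gamma\le\beta$, and both are nonnegative. This proves (E1).

In any explanation, read the variables from their registers, truncate them to $[0,1]$, and form $S$ from these values. Equation (4) gives $T=S^{-1}+O(\xi)$. Since $T_{31}\ge0$, we obtain $\gamma-\alpha\beta\le O(\xi/\delta^2)$. This proves (E2).

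If the explanation is exact and mild, the reference matrix is $I$. The solution $t$ then determines every $f_x$. It also determines every $T_a$, because each group shows three independent vectors. This proves (E3).

For (E4), add a group of the second kind with $w_1=w_2=w_3=(2t-1)d_{12}$ and $\lambda=(\frac12,\frac12,0)$. Its new feature has fair distribution $(\frac5{12},\frac5{12},\frac16)+\delta(2t-1)d_{12}$. ∎

### 6.6 Both worldviews and Label Bias: two groups

With only two groups, we store the whole system in one group's bias matrix.

**Theorem 6.6.** *Label bias with $m=2$ has a rigid encoding under statistical parity, and one under WAE. In the latter, the groups have identical feature distributions.*

*Proof.* **Labels.** Create a label $p$ for each constraint. For each product constraint, also create a label $z$, called its *hinge*. Each occurrence of a variable has a *station*: the hinge if the occurrence is a first factor, and the label $p$ otherwise.

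For each variable $t$, list its stations in a cycle $r_1,r_2,\dots$, inserting a new private label after every station. For each $i$, add a label $s_i$ with an arrow to $r_i$ of value $t$ and an arrow to $r_{i+1}$ of value $1-t$. Every $r_i$ thus receives both literals.

For each product constraint, identify $z$ with the label $s_i$ on the second factor's cycle whose arrow into $p$ has value $\ell_2$. The remaining labels $s_i$ have no incoming arrows, and we call them *sources*. Under WAE, also add an isolated label $\hat s$ for every source or hinge $s$.

There are $k=\Theta(n)$ labels. Degrees and cycle lengths are bounded, and directed paths have at most two arrows. Let $g(t)$ be the matrix of arrow values, with columns indexed by tails. Let $T(t)$ be $I+\delta g(t)$ with its columns normalized. The vector of row sums $\rho=T(t)\mathbf 1$ does not depend on $t$.

**Features.** We list nonnegative vectors $\eta$, called *tests*. A test *passes* at $t$ if $\eta=(I+\delta g(t))u$ for some $u\ge0$. Giving a label *slack* means setting its coordinate to $2\delta$. Unspecified coordinates are zero.

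- The *anchor* of a label $y$ is $\mathbf e_y$, with slack on the labels reachable from $y$. It always passes.
- A *load test* at $r$ uses arrows into $r$ from labels $s_j$, with values $\ell_j$. It is $\sum_j\kappa_j\mathbf e_{s_j}+\delta\kappa_0\mathbf e_r$, with slack on the other labels reachable from the $s_j$ without passing through $r$. Here $u_r=\delta(\kappa_0-\sum_j\kappa_j\ell_j)$. We use one for each linear constraint. We also use a *pair test* at every $r_i$ of every cycle, saying that its two arrows on that cycle sum to at most $1$. Pair tests always pass, with $u_r=0$.
- For a product constraint, let $s$ send $1-\ell_1$ into $z$, and let $s'$ send $\ell_3$ into $p$. The test is $\mathbf e_s+\delta\mathbf e_z+\delta\mathbf e_{s'}+\delta^2\mathbf e_p$, with slack on the other out-neighbors of $s,z,s'$. Here $u_z=\delta\ell_1$ and $u_p=\delta^2(1-\ell_1\ell_2-\ell_3)$.
- For each variable, take a source $s$ next to the station of a linear constraint, with out-neighbors $r,r'$. The test $\mathbf e_s+2\mathbf e_r+2\mathbf e_{r'}$ always passes. It is the probe required by (E4), with $\theta=1/5$.

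The slack coordinates of $u$ are nonnegative for small $\delta$. So all tests pass exactly when $t$ is a solution. Each test $\eta^x$ becomes a feature $x$, and each group has mass $1/2$.

**The table under statistical parity.** Put $P_D(\cdot,x\mid a_0)=c_0\eta^x/k$ for a small constant $c_0$. Add one feature with vector $(\rho-c_0\sum_x\eta^x)/k$. Group $a_1$ is uniform on the anchors and shows $\mathbf e_y$ at the anchor of $y$.

For a solution $t$, use the matrices $T(t)$ and $I$. The added feature has fair vector $(\mathbf 1-c_0\sum_xT(t)^{-1}\eta^x)/k$. This is nonnegative because each label lies in boundedly many tests. Both fair base rates are uniform, proving (E1).

**The table under WAE.** For each source or hinge $s$, define
$$(Lv)_{\hat s}=v_{\hat s}+\delta\sum_{y\sim s}v_y-\delta^2v_s,$$
where $y\sim s$ ranges over the in-neighbors and out-neighbors of $s$. For all other labels put $(Lv)_y=(1-\lambda_y)v_y$, choosing $\lambda_y=O(\delta)$ so that $L$ has column sums one. Let $P_D(\cdot,x\mid a_0)\propto\eta^x$ and $P_D(\cdot,x\mid a_1)\propto L\eta^x$.

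We have $LT(t)\ge0$ for every $t$. Indeed, its entry $(\hat s,s)$ is zero. In row $\hat s$, the negative term occurs elsewhere only in the column of an in-neighbor $y$ of $s$, where $\delta v_y$ exceeds it. Each test passes for some $t$, so $L\eta^x\ge0$ and the table is valid. For a solution $t$, the matrices $T(t)$ and $LT(t)$ prove (E1).

It remains to prove (E2) and (E3). Take any explanation, with matrices $T,T'$ and error $\Delta$. Put $E=k\Delta$ and $f^x=\|\eta^x\|f_{x,a_0}$. Lemma 5.1 gives
$$\sum_x\|\eta^x-Tf^x\|=O(E).\tag{5}$$
Under WAE it also gives $\sum_x\|L\eta^x-T'f^x\|=O(E)$.

**Step 1: $T$ nearly follows the arrows.** If the anchor of $y$ contributes at most $1/10$ to (5), some column of $T$ has an entry at least $3/4$ in row $y$. Name that fair label $y$. Different anchors select different columns. Name the remaining $O(E)$ fair labels arbitrarily, and call them *lost*.

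Set aside the tests that contribute more than $1/10$, contain a lost label, or have more than half of a lost column on their support. There are $O(E)$ such tests, since each label lies in boundedly many tests.

For any other test, each column indexed outside the support has at least half its mass outside the support. So $f^x$ has mass at most $2\|\eta^x-Tf^x\|$ there.

Suppose this test is an anchor or a pair test, and $\eta^x_y=1$. Then $(Tf^x)_y\ge0.9$ and $\|f^x\|\le2.2$. In row $y$, columns that are neither $y$ nor lost have entries at most $1/4$. Lost columns have entries at most $1/2$ there, and total weight at most $0.2$. Hence $f^x_y\ge0.4$. It follows that column $y$ has mass at most $3\|\eta^x-Tf^x\|$ outside the support.

For a source next to a hinge, the supports of its anchor and of the pair test at that hinge meet only in the source and its out-neighbors. For any other label, the anchor contains only that label and its out-neighbors.

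Move all mass outside the arrows to the diagonal, and replace the $O(E)$ exceptional columns by the corresponding columns of $I$. Restrict every $f^x$ to the support of $\eta^x$. This changes $T$ by $O(E)$ and preserves (5) and its WAE counterpart.

Now $T=(I+\delta g)\operatorname{diag}(T)$, where $g\ge0$ is supported on the arrows and the diagonal of $T$ is at least $3/4$. We can solve each test as above. The load inequalities hold for $g$ with total violation $O(E/\delta)$. The inequalities
$$(1-g_{zs})g_{pz}+g_{ps'}\le1\tag{6}$$
hold with total violation $O(E/\delta^2)$.

**Step 2: the cycles carry consistent values.** Write $g_i,\bar g_i$ for the values from $s_i$ to $r_i,r_{i+1}$. The pair tests say $\bar g_i+g_{i+1}\le1$. Suppose also that
$$g_i+\bar g_i\ge1.\tag{7}$$
Then $g_{i+1}\le g_i$ around the cycle, so all these inequalities are equalities.

The same argument applies with errors, since cycles have bounded length. With $t=\min(g_1,1)$, each $g_i$ differs from $t$, and each $\bar g_i$ from $1-t$, by at most a constant times the cycle's total violation. Together with Step 1, this proves (E2) once (7) is shown to hold with total violation $O(E/\delta^2)$.

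**Step 3: WAE forces (7).** We have $\sum_x\|(LT-T')f^x\|=O(E)$. For all but $O(E)$ labels $y$, the anchor has $f^x_y\ge0.4$ and is otherwise supported on labels reachable from $y$. Apply this first to labels without outgoing arrows, then to hinges, then to sources. It gives $\|LT-T'\|=O(E)$. Since $T'\ge0$ and
$$(LT)_{\hat s_i,s_i}=\delta^2(g_i+\bar g_i-1)\,T_{s_i,s_i},$$
the required bound follows.

**Step 4: statistical parity forces (7).** Let $\pi$ be the common fair base rate. Send each fair label $j$ to a row $y(j)$ maximizing $T'(y,j)$. Observed labels in group $a_1$ are determined by the features, so
$$\sum_j\pi_jT'(y(j),j)\ge1-O(\Delta).$$
The image of $\pi$ under this map is therefore within $O(\Delta)$ of uniform. The map misses $O(E)$ labels, so only $O(E)$ fair labels share their image with another. Hence $\|k\pi-\mathbf 1\|=O(E)$. The label marginal of group $a_0$ now gives $\|T\mathbf 1-\rho\|=O(E)$.

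The row of a source contains only its diagonal entry. This entry therefore equals $1/(1+\delta)$, with total error $O(E)$. Since it also equals $1/(1+\delta(g_i+\bar g_i))$, (7) holds at sources with total violation $O(E/\delta)$.

On the cycle of a first factor, every $s_i$ is a source. By Step 2, the entries entering each hinge sum to $\delta/(1+\delta)$, with total error $O(E)$. Since $\rho_z=1$, the hinge's diagonal entry is also $1/(1+\delta)$, with total error $O(E)$. This gives (7) at hinges and completes (E2).

Finally, let the explanation be exact and mild. Then $E=0$, no renaming occurs, and $T=T(t)$ for a solution $t$. Step 3 gives $T'=LT(t)$ under WAE. Under statistical parity, Step 4 makes $T'$ a permutation matrix, hence $I$. This proves (E3). ∎

### 6.7 The threshold and its consequences

**Theorem 6.7.** *There is an absolute constant $c>0$ such that the following hold in each of the four settings of Theorems 6.4–6.6, for every fixed rational $\varepsilon\in(0,1/2)$.*

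1. *It is NP-hard to distinguish tables with an exact explanation of strength at most $\varepsilon$ from tables for which every explanation, of any strength, has error at least $c\varepsilon^2$.*
2. *Consistency is $\exists\mathbb R$-complete. It remains hard under the promise that an exact explanation, if one exists, can be chosen with strength at most $\varepsilon$.*

*With a sufficiently large absolute constant in place of $c$, the problem in (1) is in P.*

*Proof.* Take $\delta$ to be a small constant multiple of $\varepsilon$.

For (1), we use the following form of the PCP theorem [9]. For some constant $c'>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas, with five occurrences per variable, from those in which every assignment falsifies a fraction $c'$ of the clauses. Apply Lemma 6.3 and the encoding. In the first case, (E1) gives the required explanation. In the second, every $t$ has violation $\Omega(n)$, so (E2) gives $\Delta=\Omega(\varepsilon^2)$.

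For (2), membership follows by using the entries of $P$, $T_a$, $h_a$ and $q_z$ as real unknowns. Deciding whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all variables in $[1/2,2]$ is $\exists\mathbb R$-complete [1]. Substitute $x=(1+3t)/2$, and apply Lemma 6.3, (E1) and (E2).

The last statement follows from Theorem 6.1. ∎

One might hope to correct the bias without deciding consistency. The next theorem rules this out, even when the assumptions are true and identify the fair world. The *excess error* of a classifier is its error under $P$ minus the least possible error under $P$.

**Theorem 6.8.** *Fix a rational $\varepsilon\in(0,1/2)$ and one of the three label-bias settings of Theorems 6.5 and 6.6. There is a family of tables with the following properties.*

1. *Each table has exactly one mild exact explanation, and its strength is at most $\varepsilon$.*
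2. *Polynomially many samples determine its fair world with high probability.*
3. *The Bayes classifier of $P_D$ has excess error at most $2\varepsilon$.*
4. *Unless NP = RP, no randomized polynomial-time algorithm returns, for every table in the family and with probability at least $2/3$, a classifier with excess error at most $c\varepsilon$.*

*Proof.* Take a uniquely satisfiable 3-CNF formula and one of its variables $t$. Apply Lemma 6.3, and append a chain of copies of $t$ that makes up at least half of all variables. Encode the result with $\delta$ a small constant multiple of $\varepsilon$. Properties (E1) and (E3) give (1).

For fixed $\varepsilon$, the denominators of the table entries grow at most linearly in $n$. Polynomially many samples therefore recover the table by rounding, which gives (2). The distributions $P$ and $P_D$ are within total variation distance $\varepsilon$, which gives (3).

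By (E4), the best prediction at the probe of any copy of $t$ reveals $t$. Every other prediction there costs $\Omega(\varepsilon/n)$. For small enough $c$, a classifier with excess error at most $c\varepsilon$ is right on most of these probes, and so reveals $t$.

Repeating this for each variable, with the usual amplification, finds the satisfying assignment. By Valiant and Vazirani [21], a randomized polynomial-time algorithm that does so for all uniquely satisfiable formulas implies NP = RP. ∎

For binary labels, Favier et al. describe the possible fair base rates by an interval. In general, the possible fair worlds can form any bounded algebraic shape.

**Corollary 6.9.** *In the same three settings, for any integer polynomial equations on $[0,1]^r$, there is a rational table whose mild exact explanations correspond bijectively to the solutions. The coordinates of a solution are rational affine functions of its fair probabilities.*

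*Proof.* Apply Lemma 6.3, (E1) and (E3). The probes in (E4) recover the coordinates. ∎

For example, the equation $2t^d=1$ gives rational data whose only mild explanation has an irrational fair probability when $d\ge2$.

## 7 Discussion

### 7.1 Significance of the Results

Theorem 6.1 is usable as a test. It also applies to an empirical table built from $N$ samples, whose expected total variation distance from $P_D$ is at most $\frac12\sqrt{km|X|/N}$. An output error well above $\varepsilon^2$ plus the sampling error refutes the assumed worldview and bias of that strength. A small output error comes with an explicit fair world.

The lower bounds explain the scope of the conditions in [8]. With binary labels, label bias is linear in one coordinate system and selection bias is linear in another. Combining the biases, or adding a label, introduces products at order $\varepsilon^2$. Unless P = $\exists\mathbb R$, no efficiently checkable conditions are then both necessary and sufficient.

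Theorem 6.8 applies equally to pre-processing, in-processing and post-processing. Knowing the correct worldview and the correct kind of bias does not guarantee that an effective mitigation can be computed.

### 7.2 Limitations

The lower bounds concern the worst case, and their constants are not optimized. They need a growing number of groups or labels, as Theorem 6.2 shows they must. In the constructions with two or three labels, most groups see only a few feature values. The two-group WAE construction has complete overlap.

Theorem 6.1 works with an explicit finite table. It finds a fair world that nearly fits the data, which need not be the world that generated them.

## 8 Conclusion and Future Work

Whether data come from a fair world through bias of strength $\varepsilon$ can be checked efficiently up to order $\varepsilon^2$, and in general no further. The exact question is $\exists\mathbb R$-complete, and a unique fair world can remain computationally out of reach.

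Two questions remain open. The first is the best constant at the threshold, which for label bias lies between $c$ and $2$. The second is whether Theorem 6.1 extends to high-dimensional features when the table is replaced by access to a learning algorithm.
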